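# Tight Guarantees for Budgeted Probing When the Components Are Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner may probe $B$ independent components of a linear cost function before solving an optimization problem, and may still use the components left unprobed. The value of the information gained is not submodular, and maximizing it contains the bipartite densest subgraph problem. We determine, up to constants, how well it can be optimized with an optimization oracle when the components are substitutes. This class includes spanning trees, matroids, continuous knapsack, weighted completion time on one machine, and flows with uncertain supplier prices.

If the best plan captures a fraction $\alpha$ of the value of full information, our randomized algorithm captures $\Omega(\alpha^2)$ with the same budget. With $tB$ probes, its price of not having full information is at most $1+O(t^{-2})$ times that of the best plan with $B$ probes, plus a fraction $2e^{-t/2}+\delta$ of the value of full information. The running time is polynomial in the input size and $1/\delta$. For the class as a whole, no algorithm making subexponentially many oracle calls can improve the exponent 2 or the rate $t^{-2}$, or remove the exponentially small term. For shortest path and binary knapsack problems, which lie outside the class, no such guarantees are possible unless NP = RP.

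**Keywords:** optimization under uncertainty • value of information • probing • substitutes • approximation algorithms

## 1. Introduction

We study which uncertain costs to observe before solving the baseline problem

$$\phi(c)=\min\{c^\top x+f(x):x\in\mathcal X\}.\tag{1}$$

Here $\mathcal X\subset\mathbb R^n$ is nonempty and compact, $c$ is uncertain, and the continuous function $f$ collects the known costs. An oracle returns an optimal solution of (1) and its value for any $c$.

Lozano and Borrero (2024) pose this question for costs that are subject to independent disruptions. They assess a probing budget by its *value of information*, the saving over not probing, and by its *price of not having full information*, the loss against probing everything. In their experiments a small budget captures much of the possible saving. Their exact method is limited to moderate sizes, however, and their heuristics have no guarantee. This leaves a basic question open: when a few probes are enough, can they be found efficiently?

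### 1.1. Problem Statement

The coordinates of $c$ are partitioned among the *components* $\mathcal N=\{1,\dots,N\}$, where $N\ge2$. Probing a component gives a signal about its costs. Costs and signals are independent across components and may be arbitrarily dependent within one.

Let $\mu=\mathbb E[c]$. Probing $i$ changes the conditional mean of $c$ by a random vector $\eta^i$, which we call the *news* about $i$. It has mean zero and vanishes outside the coordinates of $i$. Its distribution has finite support and is listed in the input.

The planner chooses a *plan* $P\subseteq\mathcal N$ before seeing any signal, and then solves (1) with the estimated costs $\mu+\eta^P$, where $\eta^P=\sum_{i\in P}\eta^i$. In the disruption model of Lozano and Borrero, each component is one coordinate with two possible costs, and a probe reveals which one occurred.

We say that the components are *substitutes* if $\phi$ is supermodular:

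$$\phi(c\vee c')+\phi(c\wedge c')\ge\phi(c)+\phi(c')\qquad\text{for all }c,c'.\tag{2}$$

Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Informally, raising one cost never reduces the use of another variable. Condition (2) holds for the following problems.

1. Linear optimization over matroids, polymatroids, and base polytopes of submodular functions. This includes spanning trees and, after scaling the variables, continuous knapsack.
2. Choice of a bundle under a gross-substitutes valuation at uncertain prices.
3. Minimum-cost flow in which the uncertain arcs all leave one node or all enter one node. This covers uncertain supplier prices. It also covers uncertain demands with shortage and surplus penalties, because the linear pieces of one customer's penalty form one component.
4. Weighted completion time on one machine, with weights $w_j>0$ and uncertain processing times $c_j$.

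The first three cases are standard consequences of M-convexity (Murota 2003, chapters 8, 9, and 11). In the fourth, Smith's rule gives $\phi(c)=\sum_jw_jc_j+\sum_{i<j}\min\{w_jc_i,w_ic_j\}$, which is supermodular.

Even under (2), probes can be complements. Suppose a customer buys one unit from one of two suppliers. The first charges 0 or 2 and the second charges 1 or 3, independently and with equal probabilities. Either probe alone saves nothing, whereas both together save $1/4$. Now place a supplier at each vertex of a bipartite graph, with one price distribution per side, and a customer on each edge. A plan saves one quarter of the number of edges that it induces, so the probing problem contains bipartite densest $B$-subgraph.

### 1.2. Mathematical Formulation

We require the planner to break ties using only the observed signals. Lozano and Borrero break ties by the actual cost instead. The two conventions agree when the estimated problem has a unique optimum. Under ours, the chosen solution is a function of the signals, so its expected actual cost equals its expected estimated cost:

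$$\gamma(P)=\mathbb E\,\phi(\mu+\eta^P),\qquad \Gamma_B=\min_{|P|\le B}\gamma(P).$$

Write

$$V(P)=\Gamma_0-\gamma(P),\qquad R(P)=\gamma(P)-\Gamma_N,\qquad \Lambda=\Gamma_0-\Gamma_N$$

for the value of a plan, its price of not having full information, and the value of full information. We assume that $\Lambda>0$, since otherwise every plan is optimal. For a budget $B\ge1$, the optimal price and the optimal share of $\Lambda$ are

$$R_B=\Gamma_B-\Gamma_N,\qquad \alpha_B=(\Gamma_0-\Gamma_B)/\Lambda .$$

### 1.3. Statement of Contribution

Our results are the following.

1. For substitutes, a randomized algorithm finds $B$ probes that capture at least a share $(\alpha_B/70)^2$ of $\Lambda$. With $tB$ probes it achieves
$$R(P)\le\Big(1+\frac C{t^2}\Big)R_B+\big(2e^{-t/2}+\delta\big)\Lambda,$$
where $C$ is an absolute constant (Theorem 3). The running time is polynomial in the input size and $1/\delta$, however rare the disruptions are.
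2. Both guarantees are optimal up to constants among algorithms that make subexponentially many oracle calls (Theorem 4). The hard instances are polymatroids and base polytopes with continuous variables.
3. For shortest path and binary knapsack problems, it is NP-hard to capture any fixed share of $\Lambda$ with any fixed multiple of the budget, even when $B$ probes capture almost all of it (Theorem 5).

The algorithms rest on treating the good news and the bad news about each component separately. This shows that $R$ is within a factor of two of a supermodular function (Theorem 1). It also gives a bound on the value of all plans from any nested sequence of plans (Theorem 2), which yields the optimal rates.

## 2. Literature Review

Lozano and Borrero (2024) and Ma et al. (2024) give exact methods and heuristics for choosing probes. The closest approximation results are those of Goel et al. (2010) and Guha and Munagala (2012). The former approximate the expected minimum of the probed values within $1+\varepsilon$, with a budget increase that depends on the range of the values. The latter obtain constant factors for several scheduling and metric problems. For weighted completion time their factor is 10 with three times the budget, and it holds for unequal probing costs and against sequential policies. For equal probing costs and the benchmark $\Gamma_B$, our Corollary 2 gives $1+\varepsilon$ with $O(\varepsilon^{-1/2})$ times the budget.

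Sequential probing on matroids is studied by Singla (2018), Wang et al. (2022), and Chawla et al. (2024), and Choi (2026) relates gross substitutes to index rules for sequential search. The approximation ratios in all of these works concern total cost or reward. Such a ratio gives no control of $V$ or $R$ when $\Lambda$ is a small part of the total.

The value of information is not submodular in general (Krause and Guestrin 2009), even for selecting one item (Shperberg and Shimony 2017). Guarantees are known in cases where it is submodular (Chen and Waggoner 2016, Shperberg and Shimony 2017). Chen et al. (2015) use a submodular surrogate for sequential testing until a decision is identified. We know of no earlier guarantee on $V$ or $R$ under condition (2) alone.

We borrow several tools. The sign pattern in Lemma 1(a) parallels Shapley's (1962) result for the assignment problem. The greedy analysis follows Nemhauser et al. (1978), the pruning step resembles dense subgraph peeling (Asahiro et al. 2000), and the sampling scheme follows Karp and Luby (1983). Ghoshal and Lee (2022) prove a related conditional threshold for dense subgraphs of linear size. Our lower bounds use the symmetry construction and two symmetric functions of Vondrák (2013), and a standard label cover argument (see Kortsarz 2001).

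## 3. Theoretical Bounds on the Value of a Plan

Sections 3 and 4 assume (2). We write $S+i$ and $S-i$ for adding and removing an element.

### 3.1. Separating Good News from Bad News

Let $x^0$ be optimal for the costs $\mu$. The saving from reoptimizing after a cost change $d$ is

$$g(d)=\phi(\mu)+d^\top x^0-\phi(\mu+d).$$

The function $g$ is nonnegative, convex, and submodular, with $g(0)=0$. Split the news into its bad part $\eta^S_+=\eta^S\vee0$ and its good part $\eta^S_-=\eta^S\wedge0$, and define

$$G(X,Y)=\mathbb E\,g(\eta_+^X+\eta_-^Y).$$

This is the apparent saving of a planner who hears the bad news about $X$ and the good news about $Y$. In particular, $V(P)=G(P,P)$. For $S$ disjoint from $X$ and from $Y$, respectively, put

$$\partial^+_S(X,Y)=G(X\cup S,Y)-G(X,Y),\qquad \partial^-_S(X,Y)=G(X,Y\cup S)-G(X,Y).$$

**Lemma 1.**

*(a) $\partial_S^+(X,Y)$ is nonincreasing in $X$ and nondecreasing in $Y$. The opposite holds for $\partial_S^-(X,Y)$.*

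*(b) If $S$ is disjoint from $X\cup Y$, then $\partial_S^+(X,Y)+\partial_S^-(X,Y)\ge0$.*

**Proof.** Let $d\ge0$, and let $s\le s'$ agree on the support of $d$. Submodularity applied to $s+d$ and $s'$ gives

$$g(s'+d)-g(s')\le g(s+d)-g(s).$$

For $d\le0$ the inequality is reversed. In every scenario the $2N$ vectors $\eta^i_\pm$ have disjoint supports. Enlarging $X$ increases $\eta_+^X+\eta_-^Y$, and enlarging $Y$ decreases it. This proves (a) scenario by scenario.

For (b), let $s=\eta_+^X+\eta_-^Y$. By convexity,

$$g(s+\eta_+^S)+g(s+\eta_-^S)\ge2g(s+\eta^S/2).$$

The vector $\eta^S$ has mean zero and is independent of $s$. Jensen's inequality therefore bounds the expectation of the right side from below by $2\mathbb E\,g(s)$. □

For $L\subseteq H$ and $i\notin L$, define the *index*

$$\Delta_i(L,H)=\partial_i^+(L,H+i)+\partial_i^-(H+i,L).$$

It evaluates bad news about $i$ when the alternatives look best, and good news when they look worst. By Lemma 1(a), it is nonincreasing in $L$ and nondecreasing in $H$. Define also

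$$\Phi_H(L)=2V(H)-G(L,H)-G(H,L).$$

Then $\Phi_H(H)=0$, and

$$\Delta_i(L,H)=\Phi_H(L)-\Phi_H(L+i)\qquad\text{for }i\in H\setminus L.\tag{3}$$

Theorem 1 shows that the index bounds every later marginal value of a probe, and yet the indices add up to at most twice the true value.

**Theorem 1.** *Suppose the components are substitutes, and let $L\subseteq T\subseteq H$ and $i\notin T$. Then*

$$0\le V(T+i)-V(T)\le\Delta_i(L,H),\tag{4}$$

$$V(H)-V(L)\le\Phi_H(L)\le2\,[V(H)-V(L)].\tag{5}$$

*In particular, $\Phi=\Phi_{\mathcal N}$ is nonincreasing and supermodular, and $R\le\Phi\le2R$.*

**Proof.** We have $V(T+i)-V(T)=\partial_i^+(T,T+i)+\partial_i^-(T,T)$. By Lemma 1(a), this is at most $\Delta_i(L,H)$ and at least $\partial_i^+(T,T)+\partial_i^-(T,T)$. The latter is nonnegative by Lemma 1(b), which proves (4).

Adding the elements of $H\setminus L$ one at a time and using (3) and (4) gives the first inequality of (5). Lemma 1(b) with $X=Y=L$ and $S=H\setminus L$ gives $G(H,L)+G(L,H)\ge2V(L)$, which is the second. The last assertion follows from (3)–(5) and the monotonicity of the index in $L$. □

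**Corollary 1.** *Let $Q\subseteq H$ and $m=|H\setminus Q|\ge1$. Some $i\in H\setminus Q$ satisfies*

$$V(H-i)-V(Q)\ge(1-2/m)\,[V(H)-V(Q)].$$

**Proof.** List $H\setminus Q$ as $i_1,\dots,i_m$. By (4),

$$V(H)-V(H-i_s)\le\Delta_{i_s}(Q\cup\{i_1,\dots,i_{s-1}\},H).$$

By (3) and (5), these bounds sum to at most $2[V(H)-V(Q)]$. Take the smallest. □

Thus, pruning from $m$ down to $b\ge2$ components outside $Q$ can retain a fraction $b(b-1)/(m(m-1))$ of the gain over $Q$. In particular,

$$\alpha_B\ge2/N^2\qquad\text{for }B\ge2.\tag{6}$$

### 3.2. A Bound from Nested Plans

The index $\Delta_i(L,\mathcal N)$ credits $i$ with its complementarity to all other components, including those that are too numerous to probe. The next bound uses only the indices between consecutive members of a chain.

**Theorem 2.** *Suppose the components are substitutes, and let $S_0\subseteq S_1\subseteq\dots\subseteq S_K=\mathcal N$. Every plan $O$ satisfies*

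$$V(O)\le V(S_0)+2\sum_{k=0}^{K-1}\ \sum_{i\in O\setminus S_k}\Delta_i(S_k,S_{k+1}).$$

**Proof.** It suffices to prove that, for $L\subseteq H$,

$$V(L\cup O)-V(L)\le V(H\cup O)-V(H)+2\sum_{i\in O\setminus L}\Delta_i(L,H).\tag{7}$$

Indeed, we can apply (7) along the chain and then use $V(O)\le V(S_0\cup O)$.

Let $M=L\cup(O\cap H)$ and $S=O\setminus H$. Then $M\cup S=L\cup O$ and $H\cup S=H\cup O$. By (4),

$$V(M)-V(L)\le\sum_{i\in M\setminus L}\Delta_i(L,H).\tag{8}$$

Abbreviate $\partial^\pm_S$ to $\partial^\pm$. For $X,Y\subseteq H$, the difference $G(X\cup S,Y\cup S)-G(X,Y)$ can be written in two ways:

$$\partial^+(X,Y\cup S)+\partial^-(X,Y)=\partial^+(X,Y)+\partial^-(X\cup S,Y).$$

Alternating this identity with Lemma 1(a), we obtain

$$\begin{aligned}
V(M\cup S)-V(M)&=\partial^+(M,M\cup S)+\partial^-(M,M)\\
&\le\partial^+(M,H\cup S)+\partial^-(M,M)\\
&=\partial^-(M\cup S,H)+\partial^+(M,H)-\partial^-(M,H)+\partial^-(M,M)\\
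&\le\partial^-(H\cup S,H)+\partial^+(M,H)-\partial^-(M,H)+\partial^-(M,M)\\
&=V(H\cup S)-V(H)-\partial^+(H,H)+\partial^+(M,H)-\partial^-(M,H)+\partial^-(M,M).
\end{aligned}$$

Lemma 1(b) gives $-\partial^-(M,H)\le\partial^+(M,H)$ and $-\partial^+(H,H)\le\partial^-(H,H)$. By Lemma 1(a), both $\partial^-(H,H)$ and $\partial^-(M,M)$ are at most $\partial^-(H,M)$. The last four terms therefore sum to at most

$$2\,[\partial^+(M,H)+\partial^-(H,M)]\le2\sum_{i\in S}\Delta_i(L,H).$$

The last inequality follows by adding the elements of $S$ one at a time and using Lemma 1(a). Since the indices are nonnegative, adding (8) proves (7). □

## 4. Solution Approach

Fix $\delta\in(0,1)$ and set $\sigma=\delta/(3640N^3)$. Appendix A computes a number $\tau>0$ such that

$$(2N+3)\,\tau\le\sigma^2\Lambda\tag{9}$$

and $\Lambda/\tau$ is polynomial in $N/\delta$. It also constructs estimates $\tilde V$ and $\tilde\Delta$ that can be evaluated in polynomial time. With probability at least $1-\delta$, all of them are within $\tau$ of the true values. We condition on this event.

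### 4.1. A Greedy Algorithm

**Algorithm 1** (Greedy Probing by Index)

1. Start from a given plan $Q$.
2. Add a component outside the current plan $P$ that maximizes $\tilde\Delta_i(P,\mathcal N)$.
3. Repeat Line 2 until $s$ components have been added or $P=\mathcal N$.

**Proposition 1.** *For every $B\in\{1,\dots,N\}$, the output of Algorithm 1 satisfies*

$$R(P)\le2R_B+2e^{-s/B}R(Q)+2B\tau.$$

**Proof.** Let $O$ be optimal for budget $B$. For any current plan $P\ne\mathcal N$, Theorem 1 gives

$$B\max_{i\notin P}\Delta_i(P,\mathcal N)\ge\Phi(P)-\Phi(P\cup O)\ge\Phi(P)-2R_B.$$

The chosen index is within $2\tau$ of the maximum. By (3), after each step the quantity $\Phi(P)-2R_B-2B\tau$ is at most $1-1/B$ times its previous value. It starts at no more than $2R(Q)$, and $R\le\Phi$. □

### 4.2. A Multilevel Algorithm

Algorithm 2 adds at most $b\ge2$ components to a plan $Q$. It grows nested plans whose allowed sizes double from one level to the next. If some level fills up, then the next plan is valuable enough to be pruned to size $b$. If none does, then Theorem 2 shows that the smallest plan is good. Let $K=\lceil\log_2N\rceil$ and $\bar v=\tilde V(\mathcal N)-\tilde V(Q)+2\tau$.

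**Algorithm 2** (Multilevel Probing)

1. Run Lines 2–4 for each target $\theta\in\{\tau,2\tau,\dots\}$ with $\theta\le\bar v+(2N+3)\tau$.
2. Set $S_0=\dots=S_{K-1}=Q$ and $S_K=\mathcal N$. For $k<K$, set $u_k=\min\{\bar v,\,32\cdot4^k\theta\}$ and $\lambda_k=2u_k/(2^kb)$, and give level $k$ a supply of $2^kb$ tokens.
3. While some level $k<K$ has a token and some $i\notin S_k$ has $\tilde\Delta_i(S_k,S_{k+1})>\lambda_k+\tau$, spend one token of level $k$ and add $i$ to $S_k,\dots,S_{K-1}$.
4. For each $k\le K$, start with $T=S_k$. While $|T\setminus Q|>b$, delete the $i\in T\setminus Q$ that maximizes $\tilde V(T-i)$. Record the result as a candidate.
5. Return the candidate $P$, over all targets, with the largest $\tilde V$.

**Proposition 2.** *Let $\kappa=104N\sigma\Lambda$. For every plan $O$, the output of Algorithm 2 satisfies*

$$V(O)-V(P)\le68\,\frac{|O|}{b}\sqrt{[V(P)-V(Q)]\,R(Q)}+\kappa.\tag{10}$$

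**Proof.** Call $V(T)-V(Q)$ the *gain* of $T$. Let $w$ be the gain of $P$ and let $v=R(Q)$. Then $0\le w\le v\le\bar v\le v+4\tau$, and every candidate has gain at most $w+2\tau$. Consider the run whose target satisfies

$$w+(2N+2)\tau\le\theta<w+(2N+3)\tau.$$

We claim that no level spends all its tokens in this run. Suppose level $k$ does, on $i_1,\dots,i_r$ in that order, where $r=2^kb$. Let $H$ be the final $S_{k+1}$. When $i_s$ was added, $S_k$ contained $Q\cup\{i_1,\dots,i_{s-1}\}$ and $S_{k+1}$ was contained in $H$. By the monotonicity of the index,

$$\Delta_{i_s}(Q\cup\{i_1,\dots,i_{s-1}\},H)>\lambda_k.$$

Summing over $s$ and using (3) and (5) shows that the gain of $H$ exceeds $u_k$. This gain is at most $\bar v$, so $u_k=32\cdot4^k\theta$.

Now $m=|H\setminus Q|\le2^{k+2}b$, by the token supplies if $k+1<K$ and by the choice of $K$ otherwise. If $m>b$, then

$$\frac{b(b-1)}{m(m-1)}\ge\frac1{32\cdot4^k}.$$

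Each deletion in Line 4 loses at most $2\tau$ more than the deletion in Corollary 1. Whether or not $H$ needs pruning, it therefore yields a candidate with gain greater than $\theta-2N\tau\ge w+2\tau$. This contradiction proves the claim.

At the end of Line 3 we thus have $\Delta_i(S_k,S_{k+1})\le\lambda_k+2\tau$ for all $k<K$ and $i\notin S_k$. Also, $S_0$ is a candidate because $|S_0\setminus Q|\le b$. Theorem 2 gives

$$V(O)\le V(P)+(4N^2+2)\tau+\frac{4|O|}{b}\sum_k\min\{2^{-k}\bar v,\ 32\cdot2^k\theta\}.\tag{11}$$

For any $a>0$ we have $\sum_{k\in\mathbb Z}\min\{2^{-k}/a,\,2^ka\}\le3$. To see this, shift $k$ so that $a\in(1/2,1]$, in which case the sum equals $2a+1/a$. The last term of (11) is therefore at most

$$12\sqrt{32}\,\frac{|O|}{b}\sqrt{\theta\bar v}\le68\,\frac{|O|}{b}\sqrt{\theta\bar v}.$$

By (9), $\theta\le w+\sigma^2\Lambda$ and $\bar v\le v+\sigma^2\Lambda$, so $\sqrt{\theta\bar v}\le\sqrt{wv}+3\sigma\Lambda$. Finally, $|O|/b\le N/2$ and $(4N^2+2)\tau\le2N\sigma\Lambda$. The error terms add up to at most $\kappa$. □

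### 4.3. The Main Guarantee

Algorithm 3 adds at most $b$ components to a plan $Q$. Its first line brings the price close to $2R_B$, and its second line removes the factor of two.

**Algorithm 3** (Combined Algorithm)

1. Run Algorithm 1 from $Q$ for $\lceil b/2\rceil$ steps, obtaining $P_0$.
2. Let $J$ be the largest integer with $2^{J+1}-2\le\lfloor b/2\rfloor$. For $j=1,\dots,J$, obtain $P_j$ by running Algorithm 2 from $P_{j-1}$ with at most $2^j$ new components.
3. Return $P_J$.

**Theorem 3.** *Suppose the components are independent substitutes. Each of the following holds with probability at least $1-\delta$, using a number of oracle calls and arithmetic operations that is polynomial in the input size and $1/\delta$.*

*(a) Given $B$, one can find a plan with $|P|\le B$ and $V(P)\ge(\alpha_B/70)^2\Lambda$.*

*(b) Given $Q$ and $b\ge1$, Algorithm 3 adds at most $b$ components to $Q$. Simultaneously for all $B\in\{1,\dots,N\}$, with $t=b/B$, its output satisfies*

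$$R(P)\le\Big(1+\frac C{t^2}\Big)R_B+2e^{-t/2}R(Q)+\delta\Lambda,$$

*where $C=2\cdot1088^2$. For $Q=\emptyset$ we have $R(Q)=\Lambda$.*

**Proof.** Let $O$ be optimal for budget $B$.

(a) For $B=1$, evaluate all single probes exactly. For $B\ge2$, run Algorithm 2 with $Q=\emptyset$ and $b=B$, and let $\beta=V(P)/\Lambda\le1$. By (6), $\kappa/\Lambda\le1/(35N^2)\le\alpha_B/70$. Hence (10) gives

$$\tfrac{69}{70}\,\alpha_B\le\beta+68\sqrt\beta\le69\sqrt\beta.$$

(b) Let $v=R(P_0)$ and $y_j=\max\{0,R(P_j)-R_B\}$, so that $y_j\le v$. Proposition 1 gives

$$v\le2R_B+2e^{-t/2}R(Q)+2N\tau.\tag{12}$$

If $y_j>0$, then $V(P_j)-V(P_{j-1})\le y_{j-1}$. In all cases, (10) and the inequality $xy\le x^2/8+2y^2$ therefore give

$$y_j\le68B\,2^{-j}\sqrt{y_{j-1}v}+\kappa\le\frac{y_{j-1}}8+2\cdot68^2B^24^{-j}v+\kappa.$$

Induction from $y_0\le v$ yields $y_j\le136^2B^24^{-j}v+2\kappa$. Since $2^J>b/8$,

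$$y_J\le\min\{1,(1088/t)^2\}\,v+2\kappa.$$

Substitute (12), and note that $2N\tau+2\kappa\le209N\sigma\Lambda\le\delta\Lambda$. □

**Corollary 2.** *Let $\varepsilon\in(0,1)$. For independent substitutes, a plan with $O(B/\sqrt\varepsilon)$ probes and $\gamma(P)\le\Gamma_B+\varepsilon\Lambda$ can be found in randomized time polynomial in the input size and $1/\varepsilon$. For weighted completion time on one machine, with independent nonnegative processing times and one exact probe per job, the same holds with $\gamma(P)\le(1+\varepsilon)\Gamma_B$.*

**Proof.** The first statement follows from Theorem 3(b) with $Q=\emptyset$, because $R_B\le\Lambda$.

For scheduling, $\min\{w_j\mu_i,w_i\mu_j\}\le(w_i\mu_i+w_j\mu_j)/2$. It follows that $\Lambda\le\Gamma_0\le N\sum_jw_j\mu_j\le N\Gamma_B$. Guha and Munagala (2012, Theorem 3.1 of the preprint) find in polynomial time a plan $Q$ with $|Q|\le3B$ and $\gamma(Q)\le10\Gamma_B$. Starting from this plan, Theorem 3(b) gives

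$$\gamma(P)\le\big(1+C/t^2+20e^{-t/2}+\delta N\big)\Gamma_B.$$

Take $\delta=\varepsilon/(3N)$ and a sufficiently large $t=O(\varepsilon^{-1/2})$. □

**Remark 1.** The optimal values of a binary knapsack problem and of its continuous relaxation differ by at most the largest profit of one project. A plan computed for the relaxation is therefore suboptimal for the binary problem by at most that profit more than it is for the relaxation.

## 5. Limits on Efficient Probing

### 5.1. The Rates Are Optimal for Substitutes

We use the following result of Vondrák (2013, Lemmas 3.1 and 3.2). Let $\psi$ be a nonnegative submodular function on a finite set $I$ that is invariant under a permutation group. Let $\Psi$ be its multilinear extension, and let $\bar y$ denote the average of $y\in[0,1]^I$ over the group. For every $\zeta>0$ there are $\zeta'>0$ and $\hat\Psi:[0,1]^I\to\mathbb R$ with three properties.

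- $|\hat\Psi-\Psi|\le\zeta$ everywhere.
- $\hat\Psi(y)=\hat\Psi(\bar y)$ whenever $\|y-\bar y\|\le\zeta'$.
- Partition a ground set into equal classes indexed by $I$, and let $y(S)$ list the fractions of the classes that lie in $S$. Then $S\mapsto\hat\Psi(y(S))$ is submodular, and it is nondecreasing if $\psi$ is.

**Theorem 4.** *Fix $t\ge1$ and $\varepsilon>0$. Consider a randomized algorithm for substitutes that makes $2^{o(N)}$ oracle calls and returns a plan $P$ with $|P|\le tB$. There are instances of the following kinds, in which each component is one coordinate with two possible costs.*

*(a) For each integer $q\ge2$, an instance on a base polytope, with disruption probabilities $1/2$, such that $|\alpha_B-1/q|\le\varepsilon$ and $\mathbb E\,V(P)\le(t^2/q^2+\varepsilon)\Lambda$.*

*(b) An instance on a polymatroid such that $\alpha_B\ge1-\varepsilon$ and $\mathbb E\,V(P)\le(1-e^{-t}+\varepsilon)\Lambda$.*

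**Proof.** In both constructions $\psi(\emptyset)=0$, and each orbit of the group has $q$ elements. To each orbit assign a known set of $qm$ components, and split this set uniformly at random into $q$ classes of size $m$. Put

$$\rho(S)=\hat\Psi(y(S))-\hat\Psi(0),$$

which is within $2\zeta$ of $\Psi(y(S))$. The feasible set is the base polytope or the polymatroid of $\rho$, and $f=0$. The oracle uses the greedy algorithm, so one call evaluates $\rho$ on at most $N$ sets determined by the cost vector.

For a fixed set $S$, the vector $\bar y(S)$ does not depend on the partition. By the hypergeometric tail bound, $y(S)$ is within any fixed positive distance of $\bar y(S)$ with probability $1-e^{-\Omega(m)}$.

Fix the random bits of the algorithm, and run it with $\bar y$ in place of $y$ in every evaluation. By a union bound, the actual run is identical with probability $1-o(1)$ as $m\to\infty$. The output of the modified run does not depend on the partition. Hence $y(P)-\bar y(P)$ tends to zero in probability. It suffices to bound $\mathbb E\,V(P)$ on average over partitions, because $\Lambda$ and $\alpha_B$ are the same for all of them. We describe the instances by their profits $w=-c$.

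(a) Let $\psi$ be the directed cut function of $q$ disjoint arcs $(u_j,v_j)$, with the group permuting the arcs. Thus

$$\Psi(y)=\sum_jy_{u_j}(1-y_{v_j}).$$

Components in the tail classes have profit 0 or 2, and those in the head classes have profit 1 or 3, with equal probabilities. Every estimated profit vector $w$ lies in $\{0,1,2,3\}^N$, so the optimal profit on the base polytope is

$$\sum_{\ell=1}^3\rho(\{i:w_i\ge\ell\}).$$

The set for $\ell=1$ contains all heads, and the set for $\ell=3$ contains no tail, so $\Psi$ vanishes on both. The set for $\ell=2$ contains exactly those tails that were probed and found high, and it omits exactly those heads that were probed and found low. Therefore

$$\Big|V(P)-\tfrac14\sum_jy_{u_j}(P)\,y_{v_j}(P)\Big|\le12\zeta.$$

Take $B=2m$. The sum equals $q$ for $P=\mathcal N$. It is at most $|P|/(2m)$ for every plan, and it equals 1 when $P$ consists of the two classes of one arc. For the output of the algorithm, the two orbit averages add up to at most $2t/q$, so the expected sum is at most $t^2/q+o(1)$. Choosing $\zeta$ small and then $m$ large proves (a).

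(b) Let $\psi(S)=\min\{1,|S|\}$ on $q>t$ elements, with the full symmetric group, and use the polymatroid of $\rho$. Each profit equals 1 with probability $1-\zeta$ and $-(1-\zeta)/\zeta$ otherwise, so its mean is zero. The optimal estimated profit is $\rho$ evaluated on the probed components with profit 1. Hence

$$\Big|V(P)-1+\prod_j\big(1-(1-\zeta)y_j(P)\big)\Big|\le2\zeta.$$

Take $B=m$. One class has value at least $1-3\zeta$, and $\Lambda\le1+2\zeta$. The output of the algorithm has expected value at most $1-(1-t/q)^q+2\zeta+o(1)$. Choose $q$ large, then $\zeta$ small, and then $m$ large. □

With $t=1$, part (a) shows that the share $\Omega(\alpha_B^2)$ is best possible. Next consider any guarantee of the form

$$\mathbb E\,R(P)\le(1+a)R_B+a'\Lambda$$

for plans with $tB$ probes. Part (b) forces $a'\ge e^{-t}$. Part (a) with $q=\lceil2t^2\rceil$ forces $a+a'\ge1/q-t^2/q^2\ge1/(6t^2)$. Thus both rates in Theorem 3(b) are optimal, apart from constant factors and the constant in the exponent.

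### 5.2. Shortest Path and Project Selection Problems

The last result concerns the two problem classes tested by Lozano and Borrero. It holds in their disruption model under either tie-breaking convention.

**Theorem 5.** *Fix $t\ge1$ and $\varepsilon\in(0,1/2)$. Given an instance with $\alpha_B\ge1-\varepsilon$, it is NP-hard to find a plan with $|P|\le tB$ and $V(P)\ge\varepsilon\Lambda$. This holds for shortest paths in acyclic networks whose paths have at most five arcs. It also holds for binary knapsack with polynomially bounded integer weights, where a failed project earns nothing.*

**Proof.** By decreasing $\varepsilon$, we may assume that $1/\varepsilon$ is an integer.

A label cover instance consists of a regular bipartite graph $(U,W,E)$ with $|U|=|W|=m$, an alphabet, and a set of allowed label pairs for each edge. For every $\zeta>0$ and a suitable constant alphabet, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which no labeling satisfies more than $\zeta|E|$ edges (Arora et al. 1998, Raz 1998, Feige 1998). Equal sides are obtained from the biregular form by duplicating vertices.

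Construct a network with an arc of known cost 1 from the source to the sink. For each edge $uw$ and each allowed pair $(a,a')$, include the path

$$\text{source}\to u\to(u,a)\to(w,a')\to w\to\text{sink}.$$

These paths share the nodes and arcs that have the same names. The middle arcs have known cost 0. Call the first and last arcs *gates*, and the second and fourth *label arcs*. Put $\nu=\varepsilon/(2m)$. Gates and label arcs cost 0 normally and $2/\nu$ if disrupted. A gate is disrupted with probability $1-\nu$, and a label arc with probability $\nu$.

An uncertain arc that is unprobed or disrupted has estimated cost at least 2. Thus $V(P)$ is the probability that some five-arc path has all four of its uncertain arcs probed and undisrupted. Say that $P$ *covers* $uw$ if it contains the label arcs of an allowed pair for $uw$. By a union bound, $V(P)$ is at most $\nu^2$ times the number of covered edges. In particular, $\Lambda\le\nu^2|E|$. Set $B=4m$.

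Suppose a labeling satisfies all edges. Probe its label arcs and all gates. For each edge $uw$, consider the event that the only undisrupted gates are those of $u$ and $w$, and that their two probed label arcs are undisrupted. These events are disjoint, and each has probability $\nu^2(1-\nu)^{2m}\ge(1-\varepsilon)\nu^2$. Hence $\alpha_B\ge1-\varepsilon$, and any plan with $V(P)\ge\varepsilon\Lambda$ covers at least $\varepsilon(1-\varepsilon)|E|$ edges.

Suppose instead that no labeling satisfies more than $\zeta|E|$ edges, and let $|P|\le4tm$. The vertices with more than $\ell$ probed labels meet at most $(4t/\ell)|E|$ edges. Choosing a random probed label at each vertex satisfies every other covered edge with probability at least $\ell^{-2}$. So $P$ covers at most $(4t/\ell+\ell^2\zeta)|E|$ edges. For $\ell$ large and then $\zeta$ small, this is less than $\varepsilon(1-\varepsilon)|E|$. Counting the covered edges therefore distinguishes the two cases.

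For knapsack, create one project per arc, with the same disruption probability. Number the nodes $1,\dots,M-1$, and write weights with nine digits in a base larger than $M$ times the number of arcs. For an arc from $x$ to $y$ in position $l\in\{1,\dots,5\}$, set

- digit $l$ to 1;
- digit $5+l$ to $y$, if $l\le4$;
- digit $4+l$ to $M-x$, if $l\ge2$.

All other digits are zero. The capacity $A$ has its first five digits equal to 1 and its last four equal to $M$. The direct arc has weight $A$. No carries occur, so the sets of weight exactly $A$ are the source-to-sink paths.

Give each project a nominal profit of $2/\nu$ times its weight, less 1 for the direct arc. The direct arc earns $2A/\nu-1$. A feasible set that has weight below $A$, or contains an uncertain project that is unprobed or has failed, has estimated profit at most $2A/\nu-2$. Every remaining feasible set is a five-arc path that earns $2A/\nu$. The function $V$ is therefore the same as in the network. □

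## 6. Conclusions

For independent substitutes and equal probing costs, a small budget that captures much of the value of information can be approximately matched in polynomial time, even though probes may be complements. Theorems 3 and 4 determine the trade-off between additional probes and lost value up to constants. Theorem 5 shows that an efficient algorithm for the baseline problem is not enough for such a guarantee.

The constants in Theorem 3 are large and have not been optimized, whereas those of Algorithm 1 are small. The lower bounds in Theorem 4 concern the whole class, so particular problems within it may admit better guarantees. Unequal probing costs and shortest paths in planar networks are not treated here.

## Appendix A. Estimating Values and Indices

Ordinary sampling can miss the rare scenarios that carry the value of information. We sample from a tilted distribution instead. Put $\eta^0=0$ and

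$$D=\sum_{i=0}^N\sum_{j=0}^Ng(\eta_+^i+\eta_-^j),\qquad Z=\mathbb E\,D.$$

By the proof of Lemma 1(a), in each scenario $g(\eta_+^X+\eta_-^Y)$ is submodular in $X$ and submodular in $Y$. Nonnegative submodular functions are subadditive, so

$$0\le g(\eta_+^X+\eta_-^Y)\le D\qquad\text{for all }X,Y.\tag{A.1}$$

In particular, $Z\ge\Lambda$. Lemma 1(a) and $G\ge0$ also give $G(X,Y)\le G(\emptyset,Y)+G(X,\mathcal N)$. Each of these two terms is at most $2\Lambda$, because $\Phi_Y(\emptyset)\ge0$ and $\Phi_{\mathcal N}(X)\ge0$. Thus

$$\Lambda\le Z\le4(N+1)^2\Lambda.$$

Each term of $D$ depends on at most two components, so $Z$ can be computed exactly by enumeration. Set

$$\tau=\frac{\sigma^2Z}{4(N+1)^2(2N+3)}.$$

This satisfies (9), and $\Lambda/\tau\le Z/\tau$ is polynomial in $N/\delta$.

To draw a scenario, first choose a pair $(i,j)$ together with an outcome of $(\eta^i,\eta^j)$. Give each such choice probability equal to the probability of the outcome times $g(\eta_+^i+\eta_-^j)/Z$. Then draw the remaining news from its own distribution. The resulting law has density $D/Z$ with respect to the original one. By (A.1), the variable

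$$Z\,g(\eta_+^X+\eta_-^Y)/D$$

lies in $[0,Z]$ and has mean $G(X,Y)$ under this law.

Apply Hoeffding's inequality and a union bound over the $4^N$ pairs $(X,Y)$. With probability at least $1-\delta$, one sample of $O\big((Z/\tau)^2(N+\log(1/\delta))\big)$ scenarios estimates every $G(X,Y)$ within $\tau/4$. Each value and each index is a signed sum of at most four such terms, which gives the estimates used in Section 4.
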